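\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\D}{\mathbf{D}}
\newcommand{\df}{\mathbf{df}^{\mathrm{avg}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Sketching Discrimination Before the Sensitive Attributes Are Known: $1+\eps$ for Each Attribute and a Sharp Factor 5 for All}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average harmonic fairness measure via manifolds (\emph{HFM}) rests on the mean distance from an instance to the nearest member of another group. We ask how much of an arbitrary metric on $n$ instances must be kept in order to evaluate this distance for sensitive attributes (SAs) that are revealed later and may take any number of values. For each fixed SA, $\cO(\eps^{-2}n\log n)$ stored distances give an unbiased estimate with relative error $\eps$, which is optimal up to logarithmic factors. For all SAs simultaneously, there is a sharp threshold at distortion $5$. Every metric has a graph with $\cO(\eps^{-3}n\log^4n)$ edges that achieves distortion $5+\eps$. Any data structure needs $n^{1+\Omega(1)}$ bits for a fixed distortion below $5$, and $n^{2-o(1)}$ bits below $3$. For \emph{HFM} itself, the threshold is additive error $\ln5$. The lower bounds are unconditional. The same results hold for the $k$-median cost of arbitrary sets of centres, with sizes independent of $k$. By comparison, a near-linear summary that preserves pairwise distances must have distortion $\Omega(\log n/\log\log n)$.
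\end{abstract}

\begin{IEEEkeywords}
Fairness, multi-attribute protection, Chamfer distance, sketching, spanners
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{lassifiers} that decide on loans, jobs or bail are audited against a list of sensitive attributes (SAs), and that list is seldom final. SAs take many values and intersect, and a model that passes on each of them may fail on a subgroup defined later \cite{kearns}. To handle several non-binary SAs, Bian, Luo and Xu \cite{blx} proposed the \emph{harmonic fairness measure via manifolds} (\emph{HFM}). Its average version takes the mean distance from an instance to the nearest member of another group, and compares the value under the predictions with the value under the true labels.

Direct evaluation goes through all pairs of instances for every SA. The approximation algorithms of \cite{blx} compare each instance with only a few others and take $\cO(n\log n)$ time per SA. Their analysis assumes evenly distributed Euclidean data. However, individual fairness, which motivates \emph{HFM}, calls for a task-specific metric about which little can be assumed \cite{dwork}. This raises a basic question: \emph{can about $n\log n$ comparisons, selected once and with no knowledge of the SAs, determine HFM for any SA in any metric space?}

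There is reason to doubt it. Depending on the SA, any instance can be the nearest member of another group, and every near-linear summary of a general metric distorts some distances by an unbounded factor \cite{tz}. We show that the answer is nevertheless yes, and we determine the accuracy that can be reached. Our contribution has four parts:
\begin{itemize}
\item We give an unbiased estimator, \emph{TailDist}, which stores $\cO(\eps^{-2}n\log n)$ distances and has relative error $\eps$ for each fixed SA. Its size is nearly optimal (Theorem~\ref{thm:each}).
\item We construct a near-linear graph, \emph{HubGraph}, which has distortion $5+\eps$ for all SAs at once, including those chosen after inspecting the graph (Theorem~\ref{thm:all}).
\item We prove that no data structure of near-linear size beats the factor $5$, and that none of strongly subquadratic size beats the factor $3$ (Theorem~\ref{thm:all}).
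\item We obtain the same bounds for the clustering cost of arbitrary sets of centres (Corollary~\ref{cor:clust}).
\end{itemize}

\section{Related Work}

We first review algorithms for the distances behind \emph{HFM}, and then ways of compressing a metric.

\subsection{Computing distances between groups}
\emph{HFM} was introduced for binary SAs in \cite{bl} and extended in \cite{blx}. For two groups, its maximum version uses the Hausdorff distance and its average version uses the Chamfer distance. Bakshi \emph{et al.} \cite{bakshi} approximate the Chamfer distance within $1+\eps$ in near-linear time under the $\ell_1$ and $\ell_2$ norms. Faster algorithms and further norms are treated in \cite{fi,fw}. These methods use the geometry of the norm and need the coordinates, or an embedding of them, when the groups are given.

\subsection{Compressing a metric space}
Spanners and distance oracles preserve all distances within a factor $2t-1$ in size about $n^{1+1/t}$ \cite{althofer,tz}. Graphs of high girth show that $n^{1+\Omega(1/t)}$ bits are necessary. At size $n\,\mathrm{polylog}\,n$ this gives distortion $\cO(\log n/\log\log n)$, the best previous bound we know for our problem. Weighted samples estimate sums of distances to one point \cite{cck1} or to $k$ centres \cite{cck2,css}, but they need the distances from the sample to the query. Storing these takes about $nk$ numbers, and a group may have $k=\Theta(n)$ members.

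The closest lower bound is due to Chierichetti \emph{et al.} \cite{chier}, building on \cite{liberty}. They show that sketching the neighbourhood sizes of all vertex sets within a small additive error takes $\Omega(n^2)$ bits. Applied to metrics with distances $1$ and $2$, this excludes a simultaneous guarantee with distortion close to $1$. The distinction between guarantees for each query and for all queries is familiar from cut sketches \cite{andoni}.

Our proofs borrow several ideas. Truncating a search at a heavy-tailed random length appears in \cite{crt,rg}. Contracting stars to obtain stretch $5$ is standard for spanners \cite{bs}, and our size bound uses the analysis of greedy set cover \cite{chvatal}. Induced matchings are an established source of sketching lower bounds \cite{gkk,ajx}. We use the graphs of \cite{ams}, and lattice graphs with nearly orthogonal directions in the manner of \cite{fischer}.

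\section{Methodology}

We use the following notation, with $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$.
\begin{itemize}
\item $S$ is a set of $n\geq2$ instances, and $d$ is an arbitrary metric on their non-sensitive features. Distinct instances may be at distance zero.
\item A \emph{labelling} is a map $\ell:S\to[n_c]$, such as the true labels $y$ or the predictions $\hat y$. We put $\Lambda=n_c-1$ and
\[
d_\ell(x,x')=\sqrt{d(x,x')^2+(\ell(x)-\ell(x'))^2},
\]
so that $d\leq d_\ell\leq d+\Lambda$.
\item An \emph{SA} is any non-constant function $a$ on $S$. An instance $x'$ is \emph{foreign} to $x$ if $a(x')\neq a(x)$.
\end{itemize}

\subsection{Fairness assessment from a sketch}

Following \cite{blx}, define
\[
g(x)=\min_{x'\text{ foreign to }x}d_\ell(x,x'),\qquad
\D_\ell(a)=\frac1n\sum_{x\in S}g(x).
\]
For a list $\bm a$ of SAs, $\D_\ell(\bm a)$ is the mean of the values $\D_\ell(a_i)$. The \emph{average HFM} is
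\[
\df(\bm a)=\ln\big(\D_{\hat y}(\bm a)/\D_y(\bm a)\big),
\]
considered only when both distances are positive. The \emph{maximum HFM} replaces the means by maxima. We note that
\begin{equation}\label{eq:lip}
g(x)\leq d_\ell(x,x')+g(x')\quad\text{for all }x,x'\in S.
\end{equation}
Indeed, either $x'$ is foreign to $x$, or the same instances are foreign to both.

A \emph{sketch} is a bit string computed from $(d,y,\hat y)$ before any SA is known. A decoder receives the sketch, the labellings and the SAs, and shares a random string with the encoder. A \emph{for-each} sketch answers each fixed query correctly with probability at least $2/3$. A \emph{for-all} sketch, with probability at least $2/3$, answers every query correctly. An estimate of $\D$ has \emph{distortion} $\alpha$ if it lies in $[\D,\alpha\D]$. When counting bits, we assume that each value of $d$ has an $\cO(\log n)$-bit description. Bounds on numbers of distances or edges need no such assumption.

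\begin{theorem}[Each SA]\label{thm:each}
\leavevmode
\begin{enumerate}
\item[(a)] For an integer $m\geq1$, TailDist stores at most $mn(1+\ln n)$ distances in expectation, chosen from $d$ alone. For every $\ell$ and $\bm a$, its estimate $\widehat\D$ of $\D=\D_\ell(\bm a)$ satisfies
\[
\mathbb E(\widehat\D)=\D,\qquad \mathbb V(\widehat\D)\leq\D(\D+\Lambda)/m .
\]
If it is built from $d_\ell$, then $\mathbb V(\widehat\D)\leq\D^2/m$. Hence $\cO(\eps^{-2}n\log n)$ distances give a for-each sketch of $\df$ with additive error $\eps\in(0,1)$.
\item[(b)] There is $\eps_0>0$ such that, for $n^{-1/2}\leq\eps\leq\eps_0$, every such sketch has $\Omega(n/\eps^2)$ bits. For the maximum HFM, any fixed additive error below $\frac12\ln2$ requires $\Omega(n^2)$ bits.
\end{enumerate}
\end{theorem}

\begin{theorem}[All SAs]\label{thm:all}
Fix $\alpha\geq1$. Let $s_\alpha(n)$ be the least number of bits of a for-all sketch of $\df$ with additive error at most $\ln\alpha$. Then, for large $n$,
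\begin{center}
\begin{tabular}{ll}
\toprule
$\alpha<3$: & $s_\alpha(n)=n^{2-o(1)}$,\\
$3\leq\alpha<5$: & $n^{1+c(\alpha)}\leq s_\alpha(n)\leq\cO(n^{3/2}\log n)$,\\
$\alpha>5$: & $s_\alpha(n)=\cO(n\log^5n)$,\\
\bottomrule
\end{tabular}
\end{center}
where $c(\alpha)>0$. The same bounds hold for sketching $\D_\ell$ with distortion $\alpha$.
\end{theorem}

Sketches of $\D_y$ and $\D_{\hat y}$ with distortion $\alpha$ give $\df$ within $\ln\alpha$, after taking medians of $\cO(1)$ copies to raise the success probability. We therefore prove the upper bounds for $\D_\ell$ and the lower bounds for $\df$. The lower bounds need only one binary SA per query.

\subsection{An unbiased approximation for each SA}

The algorithms of \cite{blx} give every instance the same number of candidates. In Algorithm~\ref{alg:tail}, the number is random: most instances keep about $m$ neighbours, and a few keep very many. A query takes time linear in the size of the sketch for each SA.

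\begin{algorithm}[t]\small
\caption{\emph{TailDist}}\label{alg:tail}
\begin{algorithmic}[1]
\STATE \textbf{Sketch.} Independently for each $x\in S$:
\STATE Order the other instances as $x_1,\dots,x_{n-1}$, so that $r_k=d(x,x_k)$ is non-decreasing
\STATE Draw $u$ uniformly from $(0,1]$; set $K_x=\min\{n-1,\lfloor m/u\rfloor\}$
\STATE Store $(x_k,r_k)$ for $k\leq K_x$
\STATE \textbf{Query $(\ell,a)$.} For each $x\in S$, set $z_0=0$ and:
\FOR{$k$ from $1$ to $K_x$}
\STATE $\gamma_k=\min\{d_\ell(x,x_j): j\leq k,\ a(x_j)\neq a(x)\}$, or $\infty$ if none
\STATE $z_k=\min\{\gamma_k,r_k\}$ if $k<n-1$, and $z_k=\gamma_k$ otherwise
\ENDFOR
\STATE $\hat g(x)=\sum_{k=1}^{K_x}(z_k-z_{k-1})\max\{1,k/m\}$
\RETURN $\widehat\D=\frac1n\sum_x\hat g(x)$
\end{algorithmic}
\end{algorithm}

A single $\hat g(x)$ can be very noisy. However, this happens only when many instances lie close to $x$ relative to $g(x)$. Those instances are then far from other groups too, so the total is large enough to absorb the noise.

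\begin{proof}[Proof of Theorem~\ref{thm:each}(a)]
For $k\leq n-1$ we have $p_k:=\mathbb P(K_x\geq k)=\min\{1,m/k\}$. Thus $\mathbb E(K_x)\leq m(1+\ln n)$.

Fix $\ell$, one SA and $x$. Define $z_k$ for all $k\leq n-1$ as in the algorithm. Any instance after $x_k$ has $d_\ell$-distance at least $r_k$ from $x$. So $z_k=\min\{g(x),r_k\}$ for $1\leq k<n-1$, and $z_{n-1}=g(x)$. The increments $\delta_k=z_k-z_{k-1}$ are non-negative and sum to $g(x)$. Since
\[
\hat g(x)=\sum_k\delta_k\,\mathbb I(K_x\geq k)/p_k,
\]
the estimate is unbiased.

For $k\leq l$, the covariance of $\mathbb I(K_x\geq k)/p_k$ and $\mathbb I(K_x\geq l)/p_l$ is $1/p_k-1\leq(k-1)/m$. Therefore
\begin{align}
m\,\mathbb V(\hat g(x))&\leq\sum_{k,l}\delta_k\delta_l(\min\{k,l\}-1)
=\sum_{j=1}^{n-2}\Big(\sum_{k>j}\delta_k\Big)^2\nonumber\\
&\leq\sum_{x'\in S}\big(g(x)-d(x,x')\big)_+^2 .\label{eq:var}
\end{align}
The quantity $(g(x)-d(x,x'))_+$ is at most $g(x)$. By \eqref{eq:lip}, it is also at most $g(x')+\Lambda$. Independence now gives
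\[
\mathbb V(\widehat\D)\leq\frac1{mn^2}\sum_{x,x'}g(x)\big(g(x')+\Lambda\big)=\frac{\D(\D+\Lambda)}m .
\]
For several SAs we average the estimates. The standard deviation of a mean is at most the mean of the standard deviations, so the same bound follows from the Cauchy--Schwarz inequality.

Building the sketch from $d_\ell$, with constant labels at query time, replaces $\Lambda$ by $0$. Doing so for $y$ and $\hat y$ with $m=\Theta(\eps^{-2})$, Chebyshev's inequality gives the last claim.
\end{proof}

\textbf{Remarks.} (1) The median of $\cO(\log Q)$ copies answers any $Q$ fixed queries together. So $\cO(n_a)$ copies cover all intersections of $n_a$ SAs. (2) The sketch built from $d$ also serves classifiers trained later, with relative error $\cO(m^{-1/2})$ whenever $\D=\Omega(\Lambda)$.

\subsection{One sparse graph for all SAs}

There are too many SAs for a union bound over Theorem~\ref{thm:each}. We instead keep a graph $H$ on $S$ whose edges have their true lengths. In this subsection and the next we write $d$ for $d_\ell$, and $d_H$ for the shortest-path distance in $H$. The estimate of $g(x)$ is
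\[
f(x)=\min_{x'\text{ foreign to }x}d_H(x,x')\ \geq\ g(x).
\]
One run of Dijkstra's algorithm computes $f$, however many values the SA has. We start each vertex at the length of its shortest edge to a foreign vertex, and propagate inside the groups.

\begin{proposition}\label{prop:graph}
For every metric on $n$ points and every $\eps\in(0,1)$, there is a graph $H$ with $\cO(\eps^{-3}n\log^4n)$ edges such that $\sum_xf(x)\leq(5+\eps)\sum_xg(x)$ for every SA.
\end{proposition}

The construction uses Algorithm~\ref{alg:sparse} at each distance scale $r$. Let $G_r$ be the graph joining the pairs at distance at most $r$. A \emph{cell} at scale $r$ is a connected component of $G_{\eps r/n}$. In each component of $G_r$, choose one largest cell and call it \emph{main}. Let $V_r$ be the set of instances outside the main cells. Algorithm~\ref{alg:hub} works only on $V_r$, which keeps its size independent of the range of the distances.

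\begin{algorithm}[t]\small
\caption{\emph{Sparsify}$(G,\eta)$, for a graph $G$ on at most $n$ vertices}\label{alg:sparse}
\begin{algorithmic}[1]
\WHILE{some vertex is unassigned}
\STATE Take a vertex $h$, assigned or not, whose closed neighbourhood $N[h]$ contains the most unassigned vertices
\STATE Make those vertices a new cluster, and keep their edges to $h$
\ENDWHILE
\STATE Let $w(x)$ be the size of the cluster of $x$, and $K=28\eta^{-1}\ln n$
\STATE Draw independent uniform $u_x\in[0,1]$ for all vertices $x$
\STATE For each ordered pair $(x,x')$ of adjacent vertices, keep the edge $xx'$ if $u_x\leq K/\min\{w(x),w(x')\}$
\RETURN the graph of kept edges
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]\small
\caption{\emph{HubGraph}$(S,d,\eps)$}\label{alg:hub}
\begin{algorithmic}[1]
\STATE Let $H$ be a minimum spanning tree of $(S,d)$
\FOR{each $r=(1+\eps)^j$, $j\in\Z$, with $V_r\neq\emptyset$}
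\STATE Add $H_r=\emph{Sparsify}(G_r[V_r],\eps^2)$ to $H$
\STATE For each $x\in V_r$ with a $G_r$-neighbour outside $V_r$, add one such edge to $H$\label{line:main}
\ENDFOR
\RETURN $H$
\end{algorithmic}
\end{algorithm}

\subsection{Effectiveness analysis of \emph{HubGraph}}

The key lemma says that five steps in the sparse graph almost contain one step in the original graph, from every starting set. The error is proportional to the size of the set reached, not to $n$.

\begin{lemma}\label{lem:sparse}
Let $G$ have $\nu\leq n$ vertices, and let $\eta\in(0,1)$. The output $G'$ of Sparsify has $\cO(\eta^{-1}\nu\log^2n)$ edges in expectation. With probability at least $1-2n^{-4}$, the following holds for every vertex set $Z$. If $W$ is the set of vertices within five steps of $Z$ in $G'$, then at most $\eta|W|$ vertices of $Z$ have a $G$-neighbour outside $W$.
\end{lemma}

\begin{proof}
\emph{Size.} Order $N[x]$ by time of assignment. When the $j$-th vertex from the end is assigned, at least $j$ vertices of $N[x]$ are still unassigned. By the greedy choice, its cluster has size at least $j$. Hence $\sum_{x'\in N[x]}1/w(x')\leq1+\ln n$. The expected number of kept edges is at most
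\[
\nu+K\sum_{(x,x')}\Big(\frac1{w(x)}+\frac1{w(x')}\Big)\leq\nu+2K\nu(1+\ln n).
\]

\emph{A good event.} Consider triples $(\sigma,\cA,\cB)$, where $\sigma\leq n$ is a power of two and $\cA\subseteq\cB$ are non-empty families of clusters of size at least $\sigma$. A \emph{witness} for the triple is a vertex $x$, in a cluster of $\cA$, that has a $G$-neighbour $x'$ whose cluster is not in $\cB$ and for which
\[
\sigma\leq\min\{w(x),w(x')\}<2\sigma .
\]
The witnesses do not depend on the variables $u_x$. If there are more than $\eta\sigma|\cB|/2$ of them, the probability that none has $u_x\leq K/(2\sigma)$ is at most $e^{-K\eta|\cB|/4}=n^{-7|\cB|}$. There are at most $n\cdot n^b2^b\leq n^{3b}$ triples with $|\cB|=b$. So, with probability at least $1-2n^{-4}$, every triple with that many witnesses has one with $u_x\leq K/(2\sigma)$. Assume this event.

\emph{The guarantee.} Given $Z$, let $\cA$ consist of the clusters meeting $Z$. Let $\cB$ consist of these and of all clusters joined to one of them by an edge of $G'$. Two members of a cluster are within two steps in $G'$, so every cluster of $\cB$ lies in $W$. Write $\cA_\sigma,\cB_\sigma$ for the subfamilies of clusters of size at least $\sigma$.

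A vertex of $Z$ with a $G$-neighbour outside $W$ is a witness for $(\sigma,\cA_\sigma,\cB_\sigma)$ for some $\sigma$. No witness $x$ for this triple has $u_x\leq K/(2\sigma)$. Otherwise its edge $xx'$ would be kept, and the cluster of $x'$ would belong to $\cB_\sigma$. The number of vertices to be counted is therefore at most
\[
\frac\eta2\sum_\sigma\sigma|\cB_\sigma|
=\frac\eta2\sum_{B\in\cB}\ \sum_{\sigma\leq|B|}\sigma
\leq\eta\sum_{B\in\cB}|B|\leq\eta|W|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
We prove distortion $5+50\eps$ for $\eps\leq1/20$, and the statement follows by rescaling. If $\eps<1/n$, the complete graph suffices, so assume $\eps\geq1/n$.

\emph{Size.} Let $r_j=(1+\eps)^j$ and $J=\lceil\log_{1+\eps}(n/\eps)\rceil=\cO(\eps^{-1}\log n)$. If $x\in V_{r_j}$, its component in $G_{r_j}$ is at least twice as large as its cell, and that cell contains its component in $G_{r_{j-J}}$. This can happen at most $\log_2n$ times for $j$ in one residue class modulo $J$. Thus
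\[
\sum_j|V_{r_j}|\leq nJ\log_2n .
\]
By Lemma~\ref{lem:sparse}, $H$ has $\cO(\eps^{-3}n\log^4n)$ edges in expectation. There are $\cO(n^2\log^2n)$ calls to \emph{Sparsify}, so all of them succeed with probability $1-o(1)$. Fix an outcome in which they succeed and $H$ has the stated size.

\emph{One scale.} Fix an SA, one of its groups $U$, and a scale $r=r_j$. Put
\[
Z=\{x\in U: g(x)\leq r,\ f(x)>(5+\eps)r\}.
\]
Let $x\in Z$, and let $x'$ be its nearest foreign instance. They lie in the same component of $G_r$. The spanning tree joins any two points of a cell by a path of length at most $\eps r$. If $x$ or $x'$ were in the main cell, this path and at most one edge from line~\ref{line:main} would give $d_H(x,x')\leq(1+\eps)r$, a contradiction. So $xx'$ is an edge of $G_r[V_r]$.

Let $W$ be the set within five steps of $Z$ in $H_r$. Each of its points is within $d_H$-distance $5r$ of $Z$. It therefore belongs to $U$ and has $f>\eps r$. In particular, every $x\in Z$ has its neighbour $x'$ outside $W$. Lemma~\ref{lem:sparse} gives
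\[
|Z|\leq\eps^2\,\#\{x\in U:f(x)>\eps r\}.
\]
Summing over the groups,
\begin{equation}\label{eq:level}
\#\{f>(5+\eps)r\}\leq\#\{g>r\}+\eps^2\,\#\{f>\eps r\}.
\end{equation}

\emph{All scales.} Put $\kappa=(5+\eps)(1+\eps)$. For real $t>0$, apply \eqref{eq:level} with the scale $r\in[t,(1+\eps)t)$ to get
\[
\#\{f>\kappa t\}\leq\#\{g>t\}+\eps^2\,\#\{f>\eps t\}.
\]
Integrating over $t$ yields $\kappa^{-1}\sum f\leq\sum g+\eps\sum f$. As $H$ is connected, $\sum f$ is finite. Finally, $\kappa/(1-\kappa\eps)\leq5+50\eps$.
\end{proof}

This proves the upper bound of Theorem~\ref{thm:all} for $\alpha>5$. For $\alpha\geq3$ we may store a $3$-spanner, which has $\cO(n^{3/2})$ edges \cite{althofer}. For $\alpha<3$ we may store all distances.

\section{Optimality Results}

We now prove the lower bounds. A common reduction turns each of them into a statement about distances to a set.

\subsection{Setup}

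For a finite metric space $(P,d)$ and a non-empty $T\subseteq P$, write
\[
C_d(T)=\sum_{x\in P}d(x,T).
\]
Zero distances between distinct points are again allowed.

\begin{lemma}\label{lem:red}
Let $(P_1,d_1)$ and $(P_2,d_2)$ have $\nu=\lfloor n/8\rfloor$ points each and diameter at most $5$. There is a dataset of $n$ instances such that, for all non-empty $T_1\subseteq P_1$ and $T_2\subseteq P_2$ of positive cost, some binary SA has
\[
\df=\ln\big(C_{d_2}(T_2)/C_{d_1}(T_1)\big).
\]
Its maximum HFM is the same expression with the sums replaced by maxima. The labellings and the SA do not depend on $d_1,d_2$.
\end{lemma}

\begin{proof}
Use distances $d_i/5$ inside $P_i$ and distance $1$ between the two spaces. At each point place two \emph{ordinary} instances and two \emph{guards}. Any remaining instances are extra guards at a fixed point. Let $y=2$ on the guards in $P_1$ and $y=1$ elsewhere. Let $\hat y=2$ on the guards in $P_2$ and $\hat y=1$ elsewhere. The SA equals $1$ on one guard at every point and on one ordinary instance at every point of $T_1\cup T_2$. It equals $0$ otherwise.

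Under $y$, every guard and every instance in $P_2$ has $g=0$. An ordinary instance at $x\in P_1$ is at $d_y$-distance at least $1$ from all of these, so it has $g=d_1(x,T_1)/5$. The case of $\hat y$ is symmetric.
\end{proof}

\subsection{Lower bounds for each SA}

\begin{proof}[Proof of Theorem~\ref{thm:each}(b)]
Fix $d_1$ and $T_1$ in Lemma~\ref{lem:red}. The sketch then estimates $C_{d_2}(T)$ with relative error $e^\eps-1\leq2\eps$.

For $k\leq\nu/2$, let $P_2$ consist of $k$ \emph{clients}, each with $w=\lfloor\nu/(2k)\rfloor$ coincident copies, and $h=\nu-wk\geq\nu/2$ \emph{facilities}. Given $A\in\{0,1\}^{k\times h}$, put client $x$ at distance $1+A_{xi}$ from facility $i$. Put distinct clients at distance $2$ and distinct facilities at distance $1$. This is a metric. For $Z\subseteq[k]$, let $T$ consist of facility $i$ and the clients outside $Z$. Then
\[
C_{d_2}(T)=h-1+w|Z|+w\sum_{x\in Z}A_{xi}\leq2\nu .
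\]
So the sketch estimates $\sum_{x\in Z}A_{xi}$ within $4\eps\nu/w\leq16\eps k$.

Draw the columns of $A$ independently and uniformly from a binary code of size $2^{\Omega(k)}$ and minimum distance at least $k/4$. For two codewords and uniform $Z$, the difference of their sums over $Z$ is a shifted binomial with at least $k/4$ trials. Hence, for an absolute constant $c\in(0,1)$ and large $k$, it exceeds $c\sqrt k$ in absolute value with probability at least $0.9$.

Take $k=\lfloor(c/(32\eps))^2\rfloor$, which is large and at most $\nu/2$ in the stated range. Then $32\eps k\leq c\sqrt k$, so at most one codeword is within $16\eps k$ of the answers for column $i$ on more than a $0.55$ fraction of the sets $Z$. The expected fraction of correct answers is at least $2/3$, so the true column has this property with probability at least $1/4$. By Fano's inequality, the sketch carries $\Omega(k)$ bits of information about each column, given the random string. The columns are independent, so it has $\Omega(hk)=\Omega(n/\eps^2)$ bits.

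For the maximum \emph{HFM}, take $k=\lfloor\nu/2\rfloor$, uniform $A$ and $Z=\{x\}$. The largest distance to $T$ is $1+A_{xi}$. An error below $\frac12\ln2$ thus reveals each entry of $A$ with probability $2/3$, and Fano's inequality gives $\Omega(n^2)$ bits.
\end{proof}

\subsection{Lower bounds for all SAs}

A for-all sketch must survive a query that depends on two inputs it has confused. Concentration of measure lets us choose such inputs to differ in a prescribed way almost everywhere.

Let $I$ be a union of $k$ disjoint blocks, each of size at least $N$. For $\omega\in\Z_q^I$, let $G_\omega$ be a bipartite graph on fixed sets $L$ of clients and $R$ of facilities. Call $(\omega,\omega')$ \emph{$\theta$-shifted} if $\omega-\omega'$ equals $1$ on all but at most a $\theta$ fraction of each block. Call the family \emph{$(\rho,\xi,\theta)$-hard} if every $\theta$-shifted pair admits a set $T\subseteq R$ and at least $(1-\xi)|L|$ \emph{good} clients, each of which is adjacent to $T$ in $G_\omega$ and at distance at least $\rho$ from $T$ in $G_{\omega'}$.

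\begin{lemma}\label{lem:hard}
Let $\rho\leq5$, $\xi\leq1/3$ and $\alpha<\rho(1-3\xi)/(1+12\xi)$. If a $(\rho,\xi,\theta)$-hard family has $|L|,|R|\leq\xi\nu$, where $\nu=\lfloor n/8\rfloor$, then $s_\alpha(n)>\theta^2N/(4k)-1$.
\end{lemma}

\begin{proof}
Form a space of $\nu$ points from the facilities and from coincident copies of the clients, spread as evenly as possible. Its metric is the distance in $G_\omega$, truncated at $5$. Write $C_\omega$ for its cost function. No client has more than twice as many copies as another, so all but $3\xi\nu$ points are copies of good clients. For a $\theta$-shifted pair and its set $T$, we get
\begin{equation}\label{eq:gap}
C_{\omega'}(T)\geq\rho(1-3\xi)\nu>\alpha(1+12\xi)\nu\geq\alpha C_\omega(T)>0.
\end{equation}

Apply Lemma~\ref{lem:red} to the spaces given by a uniform $(\omega_1,\omega_2)\in\Z_q^I\times\Z_q^I$. Suppose that there is a sketch of $s\leq\theta^2N/(4k)-1$ bits. Fix a random string for which it is entirely correct on at least $2/3$ of the inputs. Among these inputs, some set $\cA$ of density
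\[
\mu\geq\tfrac23\,2^{-s}>e^{-\theta^2N/(4k)}
\]
shares a single sketch.

Define the distance between two inputs as the sum, over their $2k$ blocks, of the fraction of entries that differ. Let $\psi$ be the distance to $\cA$. Changing one entry changes $\psi$ by at most the reciprocal of its block size, and the squares of these bounds sum to at most $2k/N$. By McDiarmid's inequality \cite{mcd}, each of the events $\psi\leq\mathbb E(\psi)-\theta/2$ and $\psi\geq\mathbb E(\psi)+\theta/2$ has probability at most $e^{-\theta^2N/(4k)}<\mu$. Since $\psi=0$ on $\cA$, we obtain $\mathbb E(\psi)<\theta/2$, and then $\mathbb P(\psi\geq\theta)<\mu$.

The translate $\cA+(\bm1,-\bm1)$ has density $\mu$, so it contains a point with $\psi<\theta$. Thus $\cA$ contains $(\omega_1,\omega_2)$ and $(\omega_1',\omega_2')$ such that $(\omega_1',\omega_1)$ and $(\omega_2,\omega_2')$ are both $\theta$-shifted. Take $T_1$ and $T_2$ from \eqref{eq:gap} for these two pairs. Then
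\[
\ln\frac{C_{\omega_2'}(T_2)}{C_{\omega_1'}(T_1)}-\ln\frac{C_{\omega_2}(T_2)}{C_{\omega_1}(T_1)}>2\ln\alpha .
\]
These are the values of $\df$ for the same query on two inputs with the same sketch. One answer cannot be within $\ln\alpha$ of both.
\end{proof}

\subsubsection{Distortion below 3}
We use the following result of Alon, Moitra and Sudakov \cite[Theorem~2.6]{ams}. For every $\gamma>0$ there is an integer $Q$ such that, for all large even $p$, some graph $\Gamma$ on $M=Q^p$ vertices misses only $o(M^2)$ edges and has its edges partitioned into at most $M^{1+\gamma}$ induced matchings.

\begin{proposition}\label{prop:three}
For fixed $\alpha<3$, we have $s_\alpha(n)\geq n^{2-o(1)}$.
\end{proposition}

\begin{proof}
The clients are the vertices of $\Gamma$. The facilities are the pairs consisting of a matching of the partition and a bit. Write $\pi(xi)$ for the matching containing the edge $xi$. Let $q=2$, and let $I$ be a single block consisting of the ordered pairs $(x,i)$ of adjacent vertices. In $G_\omega$, join $x$ to $(\pi(xi),\omega(x,i))$ for every $(x,i)\in I$.

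Choose $\xi$ small enough for Lemma~\ref{lem:hard} with $\rho=3$, and put $\theta=\xi/2$. Given a $\theta$-shifted pair, averaging yields a vertex $i$ with at least $(1-\xi)M$ neighbours $x$ satisfying $\omega(x,i)\neq\omega'(x,i)$. Call these good, and let
\[
T=\{(\pi(xi),\omega(x,i)):x\text{ good}\}.
\]
Every good client is adjacent to $T$ in $G_\omega$.

Suppose that a good $x$ is adjacent in $G_{\omega'}$ to $(\pi(x^*i),\omega(x^*,i))\in T$. Then the induced matching $\pi(x^*i)$ covers the adjacent vertices $x$ and $i$, so it contains $xi$. It follows that $x=x^*$ and $\omega'(x,i)=\omega(x,i)$, a contradiction. As $G_{\omega'}$ is bipartite, the family is $(3,\xi,\theta)$-hard.

Take the largest even $p$ with $2M^{1+\gamma}\leq\xi\nu$. Lemma~\ref{lem:hard} gives $s_\alpha(n)=\Omega(M^2)=\Omega(n^{2/(1+\gamma)})$, and $\gamma$ was arbitrary.
\end{proof}

\subsubsection{Distortion below 5}
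We must now also remove the paths of length three. Nearly orthogonal directions achieve this. We stack $k$ levels of them, arranged so that the directions used by the query serve about a $1/k$ fraction of the clients at each level. These fractions are disjoint in one graph and identical in the other, and a small sketch cannot record how they overlap.

\begin{proposition}\label{prop:five}
For fixed $\alpha<5$, there is $c>0$ with $s_\alpha(n)=\Omega(n^{1+c})$.
\end{proposition}

\begin{proof}
Fix $k\geq9$ so large that $\xi=3/k$ satisfies the condition of Lemma~\ref{lem:hard} with $\rho=5$. Put $q=k$ and $\theta=1/k^2$.

\emph{Parameters.} Choose integers $1=b_k\leq b_{k-1}\leq\dots\leq b_1$, in this order, such that
\[
2^{b_j}\geq2\prod_{l>j}(2048b_l+1)^{256b_l}.
\]
For a large integer $p$, set $D_j=256b_jp$, $M_j=1024b_j$ and $t_j=2^{b_jp}$. Let
\begin{align*}
X_j&=\{-M_j,\dots,M_j\}^{D_j},\\
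X_j^+&=\{-M_j-1,\dots,M_j+1\}^{D_j}.
\end{align*}
Then $t_l$ divides $t_j$ for $l\geq j$, and
\begin{equation}\label{eq:par}
t_j\geq2^p\prod_{l>j}|X_l|,\qquad
\frac{|X_j^+|}{|X_j|}\leq e^{D_j/M_j}\leq2^{p/2}.
\end{equation}
For each $j$, choose vectors $v_j(i,o)\in\{\pm1\}^{D_j}$, indexed by $(i,o)\in\Z_{t_j}\times\Z_k$, whose pairwise inner products are at most $D_j/8$ in absolute value. Random vectors work for large $p$. By Hoeffding's inequality a pair fails with probability at most $2e^{-2b_jp}$, and there are at most $k^24^{b_jp}$ pairs.

\emph{The graphs.} The clients are $L=X_1\times\dots\times X_k$, and we write $x=(x_1,\dots,x_k)$. The facilities of \emph{level} $j$ form a separate copy of this product with $X_j$ replaced by $X_j^+$. The $j$-th block of $I$ is $\Z_{t_j}\times X_1\times\dots\times X_j$. By \eqref{eq:par},
\begin{equation}\label{eq:sizes}
|R|\leq k2^{p/2}|L|,\qquad\text{and we may take }N=2^p|L|.
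\end{equation}
Let $\omega_j(i,x)$ denote the entry of $\omega$ at $(i\bmod t_j,x_1,\dots,x_j)$, and put
\[
\sigma_j(i,x)=\sum_{l\geq j}\omega_l(i,x)\in\Z_k .
\]
This depends on $i$ only modulo $t_j$. For every $j$ and $i\in\Z_{t_j}$, join $x$ in $G_\omega$ to the level-$j$ facility obtained by adding $v_j(i,\sigma_j(i,x))$ to $x_j$. We call this vector the \emph{displacement} of the edge.

\emph{The query.} Let $(\omega,\omega')$ be $\theta$-shifted, and define $\sigma_j'$ from $\omega'$ in the same way. Given $i\in\Z_{t_1}$ and $e\in\Z_k$, call a client $x$ good if
\begin{enumerate}
\item[(i)] $\omega_l(i,x)=\omega_l'(i,x)+1$ for all $l$;
\item[(ii)] $|\langle x_j,v_j(i,o)\rangle|\leq D_j/8$ for all $j$ and $o$; and
\item[(iii)] $\sigma_1'(i,x)\neq e$.
\end{enumerate}
For uniform $(i,e,x)$, condition (i) fails with probability at most $k\theta=1/k$, and (iii) fails with probability $1/k$. The inner product in (ii) has mean zero and variance at most $M_j^2D_j$, so (ii) fails with probability $\cO(1/p)$. We can therefore fix $i,e$ for which at least $(1-\xi)|L|$ clients are good.

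Define
\[
o_j(x)=e-\sum_{l<j}\omega_l'(i,x),
\]
which depends only on $x_1,\dots,x_{j-1}$. For good $x$, conditions (i) and (iii) give
\begin{align}
\sigma_j(i,x)-o_j(x)&=\sigma_1'(i,x)-e+(k-j+1),\label{eq:hit}\\
\sigma_j'(i,x)-o_j(x)&=\sigma_1'(i,x)-e\neq0.\label{eq:miss}
\end{align}
The right side of \eqref{eq:hit} vanishes in $\Z_k$ for exactly one $j\in[k]$. For that $j$, let $\tau(x)$ be the level-$j$ facility obtained by adding $v_j(i,o_j(x))$ to $x_j$. It is adjacent to $x$ in $G_\omega$. Take $T=\{\tau(x):x\text{ good}\}$.

\emph{No short paths in $G_{\omega'}$.} Fix a good $x^*$. Let $j$ be the level of $\tau=\tau(x^*)$, and let $v=v_j(i,o_j(x^*))$. For a client or facility $z$, put
\[
\phi(z)=\langle z_j,v\rangle/D_j .
\]
Every good client has $|\phi|\leq1/8$, and so $\phi(\tau)\geq7/8$. Along a level-$j$ edge whose displacement is not $v$, the value of $\phi$ changes by at most $1/8$. Along edges of other levels it does not change.

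Call a good client \emph{aligned} if it agrees with $x^*$ outside the $j$-th factor. An aligned client $x$ has $o_j(x)=o_j(x^*)$. By \eqref{eq:miss}, none of its level-$j$ edges in $G_{\omega'}$ has displacement $v$.

Let $x'$ be a neighbour of $\tau$ in $G_{\omega'}$. The displacement of this edge is not $v$, since otherwise $x'$ would be the aligned client $x^*$. Hence $\phi(x')\geq6/8$, and $x'$ is not good.

Now suppose that $x,\tau',x',\tau$ is a path with $x$ good. Then $\phi(x')-\phi(x)\geq5/8$, so $\tau'$ has level $j$. Thus $x$ agrees with $x'$, and so with $x^*$, outside the $j$-th factor. It is therefore aligned, and the step from $x$ to $\tau'$ raises $\phi$ by at most $1/8$. The step from $\tau'$ to $x'$ subtracts a displacement. It lowers $\phi$ if that displacement is $v$, and otherwise raises it by at most $1/8$. The total increase is at most $2/8$, a contradiction.

Since the graph is bipartite, every good client is at distance at least $5$ from $T$. The family is $(5,\xi,\theta)$-hard.

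\emph{Counting.} We have $|L|=2^{\beta p}$, where $\beta$ depends only on $k$. Take the largest $p$ with $k2^{(\beta+1/2)p}\leq\xi\nu$. By \eqref{eq:sizes} and Lemma~\ref{lem:hard},
\[
s_\alpha(n)=\Omega(2^{(\beta+1)p})=\Omega\big(n^{1+1/(2\beta+1)}\big).\qedhere
\]
\end{proof}

Propositions~\ref{prop:three} and~\ref{prop:five} complete the proof of Theorem~\ref{thm:all}.

\subsection{Consequences for clustering}

The quantity $C_d(T)$ is the $k$-median cost of the centres $T$, with $k=|T|$. Its analogue with squared distances is the $k$-means cost.

\begin{corollary}\label{cor:clust}
Let $(P,d)$ be any metric space on $n$ points.
\begin{enumerate}
\item[(a)] A sketch of $\cO(\eps^{-2}n\log n)$ distances estimates the $k$-median and $k$-means cost of each fixed $T$, of any size, within $1\pm\eps$ with probability at least $2/3$.
\item[(b)] Some graph $H$ on $P$ with $\cO(\eps^{-3}n\log^4n)$ edges satisfies $C_d(T)\leq C_{d_H}(T)\leq(5+\eps)C_d(T)$ for all non-empty $T$.
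\end{enumerate}
Moreover, the bounds of Theorem~\ref{thm:all} hold for for-all sketches of $C_d$ with distortion $\alpha$.
\end{corollary}

\begin{proof}
Duplicate every point and use constant labels. Let the SA equal $1$ on one copy of each point of $T$, and $0$ elsewhere. Both copies of $x$ then have $g=d(x,T)$. Theorem~\ref{thm:each} gives (a) for $k$-median. Proposition~\ref{prop:graph} gives (b), after merging the two copies of each point.

For $k$-means, replace $z_k$ by $z_k^2$ in the estimator. The summand in \eqref{eq:var} becomes $(g(x)^2-d(x,x')^2)_+^2$, which is at most $4g(x)^2g(x')^2$ by \eqref{eq:lip}. So the variance is at most $4/m$ times the squared cost.

The lower bounds transfer because sketches of $C_{d_1}$ and $C_{d_2}$ answer all the queries used in Lemma~\ref{lem:hard}.
\end{proof}

\subsection{Discussion and limitations}

Both constructions take polynomial time and read all pairwise distances once. They save space immediately, but they save time only when many SAs are examined. For a single two-group query in Euclidean space, the algorithms of \cite{bakshi,fw} are the better choice. \emph{HubGraph} is built separately for each labelling. We report no experiments.

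The upper bounds hold in every metric, including the Euclidean one. The lower bounds use general metrics, which embed isometrically in $\ell_\infty$. They do not extend to Euclidean features, whose distances can all be stored approximately in near-linear space \cite{iw}. Finally, our exponent $c(\alpha)$ is very small. The exact exponent for $3\leq\alpha<5$ and the case $\alpha=5$ remain open.

\section{Conclusion}

We have determined how accurately the average \emph{HFM} can be recovered from a near-linear summary of an arbitrary metric, prepared before the SAs are known. For each fixed SA, any constant accuracy is achievable, and the dependence on $\eps$ is optimal. For all SAs together, the threshold is distortion $5$, or additive error $\ln5$ in \emph{HFM}. The maximum \emph{HFM} admits no such accurate summary even for one SA, which gives a computational reason to prefer the average version.

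\end{document}
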